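\documentclass[sigconf, nonacm]{acmart}

\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator\polylog{polylog}
\DeclareMathOperator\re{Re}
\DeclareMathOperator\im{Im}
\newcommand{\eps}{\varepsilon}

\title{A short proof of quasi-linear root-finding for well-conditioned polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $p$ be a polynomial of degree $d$ with bit-stream coefficients, given
together with a bound $\kappa$ on its hyperbolic or its elliptic condition
number over $[0,1]$ or over the unit disk. Moroz showed that approximate
zeros for all the roots of $p$ in this domain can be computed in
$O(d\log^2(d\kappa)\,\mathrm{polylog}(\log(d\kappa)))$ bit operations. We
give a short proof that treats the four cases with one algorithm. After
the substitution $z=e^s$, a telescoping sum cuts the domain into strips
that involve $O(d)$ significant monomials in total, and the local Taylor
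coefficients in each strip are discrete Fourier transforms. Besides fast
arithmetic and the fast Fourier transform, the only algorithmic result we
import is Pan's factorization theorem, applied as in the earlier proofs
to polynomials of degree $O(\log(d\kappa))$.
\end{abstract}

\begin{document}
\maketitle

\section{Introduction}

The bit complexity bounds of general-purpose polynomial root finders are
at least quadratic in the degree $d$ \cite{Pan,BSSY}. Moroz \cite{Mor1}
obtained a quasi-linear bound for polynomials whose roots are not too
sensitive to the coefficients. His strategy, which we keep, is to replace
the polynomial by many local approximations of small degree, to compute
them together with fast Fourier transforms (FFT), and to solve each of
them.

The theorem of \cite{Mor1} concerns two condition numbers and two domains,
and its proof builds a covering by disks for each of the four cases. The
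hyperbolic cases rest on binomial estimates and on a trigonometric
covering lemma. The elliptic cases rest on estimates for a differentiation
matrix of Edelman and Kostlan \cite{EK} and on Hoeffding's inequality.
Each family has its own evaluation scheme, and Kantorovich's theory
transfers the roots.

Two later papers extend the method. The first \cite{Mor2} speeds up the
hyperbolic construction with fast composition of power series. The second,
by Imbach and Moroz \cite{IM}, is the closest to our work. It handles
floating-point coefficients by cutting the plane into rings along the
Newton polygon and keeping a window of dominant monomials on each ring.
An area argument bounds the total length of the windows. The rings are
then covered by disks, and the local expansions come from a baby-step
giant-step scheme that uses fast composition. Up to unspecified
logarithmic factors, the bounds of these two papers are linear in the
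logarithm of their condition numbers. We do not recover that improvement:
our aim is a simple proof of the theorem of \cite{Mor1}.

\subsubsection*{Contribution}

Throughout, $X$ is either $[0,1]$ (the real case) or the closed unit disk
(the complex case). The four condition numbers of \cite{Mor1} are the
following.

\begin{definition}
\label{def:condition}
Write $p(z)=\sum_{k=0}^d a_kz^k$ with $d\geq1$ and
$a_k=\sqrt{\binom dk}\,b_k$, and set
$f_\theta(t)=\cos^d(t)\,p(e^{i\theta}\tan t)$. The \emph{hyperbolic} and
\emph{elliptic condition numbers} of $p$ over $X$ are
\begin{align*}
\kappa_h&=\max_{z\in X}\min\left(\frac{\|a\|_1}{|p(z)|},
          \frac{d\|a\|_1}{|p'(z)|}\right),\\
\kappa_e&=\max_{t,\theta}\min\left(\frac{\|b\|_2}{|f_\theta(t)|},
          \frac{\sqrt d\,\|b\|_2}{|f_\theta'(t)|}\right).
\end{align*}
Here $t\in[0,\pi/4]$, with $\theta=0$ in the real case and
$\theta\in[0,2\pi]$ in the complex case.
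\end{definition}

As in \cite{Mor1}, the input consists of a bound on the condition number
and of the vector $a$ (hyperbolic case) or $b$ (elliptic case), whose
entries are bit-streams that can be read in linear time. Precision is
relative to the norm $\|a\|_1$ or $\|b\|_2$, so we take this norm to be
scaled into $[1/4,1]$. Following Smale \cite{Smale}, we call $z_0$ an
\emph{approximate zero} associated to a root $\zeta$ if its Newton iterates
satisfy $|z_k-\zeta|\leq2^{1-2^k}|z_0-\zeta|$ for all $k$.

\begin{theorem}[Moroz \cite{Mor1}]
\label{thm:main}
In each of the four cases, given $p$ and an upper bound $\kappa\geq2$ on
its condition number over $X$, one can compute in
\[O\big(d\log^2(d\kappa)\polylog(\log(d\kappa))\big)\]
bit operations a list of approximate zeros of $p$. Their associated roots
are pairwise distinct, include all the roots in $X$, and lie within
$(d\kappa)^{-3}$ of $X$. If $X=[0,1]$ and $p$ is real, then the approximate
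zeros and their associated roots are real.
\end{theorem}

A margin around $X$ is inherent in the model, since no finite number of
bits decides in general whether a root is on the boundary or just outside.
The algorithm of \cite{Mor1} does not exclude such roots either.

Our proof works with the exponential sum $p(e^s)$, and it differs from the
earlier ones at three points.
\begin{itemize}
\item The covering is greedy and does not depend on any formula for the
weights. Its cost is bounded by subtracting two inequalities and
telescoping (Lemma~\ref{lem:blocks}).
\item In the variable $s$, rings are strips and sectors are rectangles. The
series of the exponential gives a single formula,
Equation~\eqref{eq:taylor}, from which we read both the truncation error
and the fast algorithm. No interpolation or composition is needed.
\item Roots are transferred by the logarithmic derivative in one direction
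(Lemma~\ref{lem:candidates}) and by a contraction in the other
(Lemma~\ref{lem:newton}).
\end{itemize}

Several ingredients are borrowed. Rings with windows of total length $O(d)$
are due to \cite{IM}; we give a simpler construction and count. A greedy
cutting of Newton polygons also appears in Bui's work on stable
multiplication \cite{Bui}. Computing local Taylor expansions of a
trigonometric polynomial with one FFT per order is a known method for
nonuniform Fourier transforms \cite{AD}. Perturbing the local polynomials
to bound their roots before calling Pan's algorithm is done in
\cite{Mor2}. The inclusion radius obtained from the logarithmic derivative
is classical \cite[\S6.4]{Henrici}.

Algorithm~\ref{alg:main} outlines the method. The hyperbolic and elliptic
cases differ only by the data of Table~\ref{tab:data}, and
Section~\ref{sec:prelim} reduces them to the same inequalities.
Section~\ref{sec:pieces} constructs the local polynomials, and
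Section~\ref{sec:roots} proves Theorem~\ref{thm:main}.
Section~\ref{sec:open} closes with two questions.

\begin{algorithm}
\caption{Root-finding in the four cases}
\label{alg:main}
\begin{algorithmic}
\Require the coefficients $a$ or $b$, the domain $X$, the bound $\kappa$
\Ensure approximate zeros as in Theorem~\ref{thm:main}
\State \emph{A. Blocks.} Cut the range of $\ln|z|$ into blocks, each with a
window of monomials (Section~\ref{sec:blocks}).
\State \emph{B. Expansion.} In each block, compute the Taylor coefficients
\eqref{eq:taylor} by FFT.
\State \emph{C. Factorization.} Factor the polynomials \eqref{eq:q} and
collect the candidates (Section~\ref{sec:approx}).
\State \emph{D. Selection.} Keep the candidates close to $X$, test the
origin, and remove duplicates (Section~\ref{sec:selection}).
\end{algorithmic}
\end{algorithm}

\begin{table}
\begin{tabular}{|l|c|c|}
\hline
 & Hyperbolic & Elliptic\\
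\hline
Weight $w_k$ & $1$ & $\binom dk^{1/2}$\\
\hline
Majorant $N(z)$ & $\max(1,|z|)^d$ & $(1+|z|^2)^{d/2}$\\
\hline
\end{tabular}
\caption{Data depending on the type of condition number}
\label{tab:data}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}

The closed disk of center $x$ and radius $\rho$ is written $D(x,\rho)$. The
norm $\|q\|_1$ of a polynomial is the sum of the moduli of its
coefficients. Let $K$ be the least power of two with $K\geq16d^2\kappa$,
and let
\[m=6\log_2K,\qquad \eps=e^{-m},\qquad \delta=m/d,\qquad P=170m.\]
The constants are not optimized. We have $K\geq32d^2$ and $m\geq30$, so
$e^{m/2}$ exceeds both $d^2$ and $8P$. Hence
\begin{equation}
\label{eq:small}
\eps\leq K^{-6},\qquad \eps\leq\delta,\qquad 8Pd^2\eps\leq1.
\end{equation}

By an \emph{operation} we mean an arithmetic operation, a comparison or the
evaluation of an elementary function on fixed-point or rational numbers of
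$O(m)$ bits. It costs $O(m\polylog m)$ bit operations \cite{Brent}. Since
$m=O(\log(d\kappa))$, our budget is $O(dm\polylog m)$ operations. We also
use the following theorem, in degree $P$ only.

\begin{proposition}[{Pan \cite[Theorem~2.1.1]{Pan}}]
\label{prop:pan}
Let $q$ have degree $P$, leading coefficient $B$ and all its roots in the
unit disk, and let $L\geq P\log_2P$. In $O(PL\polylog L)$ bit operations
one can compute complex dyadic numbers $t_1,\dots,t_P$ such that
$\|q-B\prod_r(t-t_r)\|_1\leq2^{-L}\|q\|_1$.
\end{proposition}

\subsection{Bounds on the polynomial}

With the data of Table~\ref{tab:data}, we have $|a_k|\leq w_k$ and, for all
$z\in\mathbb C$, $w_k|z|^k\leq N(z)$ and $|p(z)|\leq N(z)$. In the elliptic
case the last bound is the Cauchy--Schwarz inequality.

Choose dyadic numbers $v_k$ of $O(m)$ bits with
$0\leq v_k-\ln w_k\leq1/(2d)$, taking $v_k=0$ in the hyperbolic case. The
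sequence $(v_k)$ is concave. Indeed, in the elliptic case the second
difference of $\ln w_k$ at $0<k<d$ is
$\frac12\ln\frac{k(d-k)}{(k+1)(d-k+1)}\leq-1/d$. Setting
$\lambda_k(s)=v_k+ks$ and $c_k=a_ke^{-v_k}$, we get for all $s\in\mathbb C$
\begin{equation}
\label{eq:sum}
p(e^s)=\sum_{k=0}^dc_ke^{\lambda_k(s)},\quad |c_k|\leq1,\quad
|e^{\lambda_k(s)}|\leq2N(e^s).
\end{equation}

The condition number enters the proof only through the next lemma.

\begin{lemma}
\label{lem:bounds}
Let $x\in X$. Then $\max(|p(x)|,|p'(x)|)\geq N(x)/K$. Moreover, on
$D(x,1/d)$ the functions $N$, $|p'|$ and $|p''|$ are at most $KN(x)$.
\end{lemma}
\begin{proof}
In the hyperbolic case $N(x)=1$, and Definition~\ref{def:condition} gives
$\max(|p(x)|,|p'(x)|)\geq1/(4\kappa)$. In the elliptic case, write
$x=e^{i\theta}\tan t$. Then
\[f_\theta(t)=\frac{p(x)}{N(x)},\quad
f_\theta'(t)=\frac{(1+|x|^2)e^{i\theta}p'(x)-d|x|p(x)}{N(x)}.\]
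One of these numbers has modulus at least $1/(4\kappa)$, and both have
modulus at most $(d+2)\max(|p(x)|,|p'(x)|)/N(x)$. The first claim follows
from $4(d+2)\kappa\leq K$.

In both cases $N(z)=\|(1,z)\|^d$, for the maximum norm or the Euclidean
norm. The triangle inequality gives $N(z)\leq(1+|z-x|)^dN(x)$, so
$|p|\leq N\leq e^2N(x)$ on $D(x,2/d)$. By Cauchy's estimates, $|p'|$ and
$|p''|$ are at most $2e^2d^2N(x)\leq KN(x)$ on $D(x,1/d)$.
\end{proof}

\subsection{Roots near a small value}

\begin{lemma}
\label{lem:newton}
Let $\rho=K^{-2}/2$ and $\eta=K^{-3}$. If $x\in X$ and
$|p(x)|\leq K^{-4}N(x)$, then $p$ has exactly one root $\zeta$ in
$D(x,\rho)$. We have $|\zeta-x|\leq2\eta$, and every point of
$D(\zeta,3\eta)$ is an approximate zero associated to $\zeta$.
\end{lemma}
\begin{proof}
Note that $16\eta\leq\rho\leq1/d$. By Lemma~\ref{lem:bounds},
$|p'(x)|\geq N(x)/K$, and $|p'(z)-p'(x)|\leq N(x)/(2K)$ on $D(x,\rho)$. So
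the map $z\mapsto z-p(z)/p'(x)$ is $\frac12$-Lipschitz on this disk, and it
moves the center by at most $\eta$. It therefore maps the disk into itself
and has a unique fixed point $\zeta$ there, with $|\zeta-x|\leq2\eta$.

On $D(\zeta,3\eta)\subset D(x,\rho)$ we have $|p'|\geq N(x)/(2K)$ and
$|p''|\leq KN(x)$. By Taylor's formula, a Newton step from a point $z$ of
this disk ends within $K^2|z-\zeta|^2$ of $\zeta$. As $3\eta K^2\leq1/2$,
induction gives the last claim.
\end{proof}

\section{Piecewise approximation}
\label{sec:pieces}

\subsection{Bound on the number of monomials}
\label{sec:blocks}

Call an index $k$ \emph{active} at $\sigma\in\mathbb R$ if
\[\lambda_k(\sigma)\geq\max_\nu\lambda_\nu(\sigma)-5m,\]
and let $k^-(\sigma)$ and $k^+(\sigma)$ be the least and the greatest active
index. Both are nondecreasing functions of $\sigma$. Indeed, an index
$k<k^-(\sigma)$ is smaller than a maximizing index $\nu$, so the gap
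$\lambda_\nu-\lambda_k$ is increasing and $k$ stays inactive to the right of
$\sigma$. Likewise an index $k>k^+(\sigma)$ stays inactive to the left.

We cut the grid $\{-m,-m+\delta,\dots,0\}$, which has $d+1$ points, into
consecutive \emph{blocks}. Starting from $\alpha=-m$, let $\beta$ be the
first grid point after $\alpha$ such that
\begin{equation}
\label{eq:greedy}
(\beta-\alpha)\big(k^+(\beta)-k^-(\alpha)\big)>12m.
\end{equation}
The grid points of $[\alpha,\beta)$ form a block, and the next block starts
at $\beta$. If there is no such point, we take $\beta=\delta$ and the block
is the last one. To each block we attach
\[h=\beta-\alpha\geq\delta,\qquad \ell=k^-(\alpha),\qquad
n=k^+(\beta-\delta)-\ell.\]

\begin{lemma}
\label{lem:blocks}
The blocks have the following properties.
\begin{enumerate}
\item[(a)] In each block, $nh\leq13m$.
\item[(b)] If $\alpha-\delta\leq\re s\leq\beta$ and $k\notin[\ell,\ell+n]$,
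then $|e^{\lambda_k(s)}|\leq2\eps^4N(e^s)$.
\item[(c)] Summing over the blocks, $\sum1/h\leq2d/m$ and $\sum n\leq26d$.
There are at most $2\sqrt d$ blocks.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The choice of $\beta$ gives $n(h-\delta)\leq12m$, and $n\delta\leq m$.

(b) The number $\re s$ is within $\delta$ of a grid point of the block, at
which $k$ is inactive by monotonicity. Over this distance a gap
$\lambda_\nu-\lambda_k$ changes by at most $d\delta=m$. Thus
$|e^{\lambda_k(s)}|\leq\eps^4|e^{\lambda_\nu(s)}|$ for some $\nu$, and
\eqref{eq:sum} applies.

(c) Consider a block other than the last, and let $k=k^+(\alpha)$ and
$k'=k^-(\beta)$. The affine function $\lambda_k-\lambda_{k'}$ is at least
$-5m$ at $\alpha$, where $k$ is active, and at most $5m$ at $\beta$, where
$k'$ is active. Its slope is $k-k'$, so
\[h\big(k^+(\alpha)-k^-(\beta)\big)\leq10m.\]
Subtracting this from \eqref{eq:greedy} and writing $\psi=k^-+k^+$, we get
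\[\frac1h<\frac{\psi(\beta)-\psi(\alpha)}{2m}.\]
As $0\leq\psi\leq2d$, these terms telescope to at most $d/m$. The last block
adds at most $1/\delta=d/m$. The bound on $\sum n$ now follows from (a).
Finally $\sum h=m+\delta\leq2m$, so by the Cauchy--Schwarz inequality the
number of blocks is at most $(\sum h)^{1/2}(\sum1/h)^{1/2}\leq2\sqrt d$.
\end{proof}

\subsection{Piecewise polynomials over a strip}
\label{sec:local}

Fix a block. We keep the terms of \eqref{eq:sum} in the window
$[\ell,\ell+n]$ and divide by $e^{\lambda_\ell(s)}$, which gives
\[F(s)=\sum_{k=0}^n\gamma_ke^{k(s-\alpha)},\qquad
\gamma_k=c_{\ell+k}\,e^{\lambda_{\ell+k}(\alpha)-\lambda_\ell(\alpha)}.\]
Since $\ell$ is active at $\alpha$, we have $|\gamma_k|\leq e^{5m}$.

Let $M\geq1$ be the least power of two with $M\geq7/h$, and let
$s_j=\alpha+2\pi ij/M$ for $0\leq j<M$. Expanding the exponentials gives
$F(s_j+8ht)=\sum_{r\geq0}F_{j,r}t^r$, where
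\begin{equation}
\label{eq:taylor}
F_{j,r}=\sum_{k=0}^n\gamma_k\frac{(8hk)^r}{r!}\,e^{2\pi ijk/M}.
\end{equation}
Set $B=2^{160m}$. By Lemma~\ref{lem:blocks}(a),
\begin{equation}
\label{eq:norm}
\sum_{r\geq0}|F_{j,r}|\leq(d+1)e^{5m+8hn}\leq e^{110m}\leq B/2.
\end{equation}

Step~B computes approximations $\widetilde F_{j,r}$ for $r<P$, with
$\sum_{r<P}|\widetilde F_{j,r}-F_{j,r}|\leq2^{-P}$ for each $j$. In the
polynomial
\begin{equation}
\label{eq:q}
q_j(t)=Bt^P+\sum_{r<P}\widetilde F_{j,r}t^r,
\end{equation}
the leading coefficient exceeds the sum of the moduli of the others, so
all the roots are in the unit disk. Step~C applies
Proposition~\ref{prop:pan} to $q_j$ with $L=P\lceil\log_2P\rceil$. From the
resulting numbers $t_{j,1},\dots,t_{j,P}$ we define
\[g_j(s)=B\prod_{r=1}^P\left(\frac{s-s_j}{8h}-t_{j,r}\right).\]

\begin{lemma}
\label{lem:local}
We have $|g_j-F|\leq\eps^4$ on $D(s_j,4h)$.
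\end{lemma}
\begin{proof}
Write $s=s_j+8ht$ with $|t|\leq1/2$. The error comes from the tail of the
series, the rounding, the added term $Bt^P$ and the factorization. By
\eqref{eq:norm}, these contribute at most $2^{-P}$ times $B/2$, $1$, $B$ and
$2B$ respectively. The total is at most $4B2^{-P}=2^{2-10m}\leq\eps^4$.
\end{proof}

\subsection{Approximation properties}
\label{sec:approx}

Let $Q_j\subset D(s_j,2h)$ be the rectangle
\[\alpha-\delta\leq\re s\leq\beta,\qquad|\im(s-s_j)|\leq h.\]
A \emph{candidate} is a number $e^s$, where $s=s_j+8ht_{j,r}$ is a root of
$g_j$ that lies in $Q_j$, for some block and some $j$. Membership in $Q_j$
is decided exactly, as it depends only on $t_{j,r}$ and on the rational
number $\delta/h$.

\begin{lemma}
\label{lem:candidates}
Every candidate $z$ satisfies $|p(z)|\leq\eps N(z)$. Every root
$\zeta\in X$ of $p$ with $|\zeta|\geq\eps$ is within $\eps$ of a candidate.
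\end{lemma}
\begin{proof}
In a given block, let $G(s)=p(e^s)e^{-\lambda_\ell(s)}$. Fix $s\in Q_j$ and
let $A=2N(e^s)/|e^{\lambda_\ell(s)}|$, so that $A\geq1$ by \eqref{eq:sum}.
The difference $G-F$ consists of at most $d$ terms
$c_ke^{\lambda_k-\lambda_\ell}$. By Lemma~\ref{lem:blocks}(b) each has
modulus at most $\eps^4A$ at $s$, and differentiation multiplies it by
$k-\ell$, of modulus at most $d$. Also, Lemma~\ref{lem:local} and Cauchy's
estimate give $|g_j'(s)-F'(s)|\leq\eps^4/(2h)\leq d\eps^4$. Therefore
\begin{equation}
\label{eq:close}
|g_j(s)-G(s)|,\ |g_j'(s)-G'(s)|\ \leq\ 2d^2\eps^4A.
\end{equation}
If $g_j(s)=0$, this yields
$|p(e^s)|\leq4d^2\eps^4N(e^s)\leq\eps N(e^s)$, which is the first claim.

For the second, $\ln|\zeta|\in[-m,0]$ is within $\delta/2$ of a grid point.
In the block of this point, choose $j$ and a logarithm $s$ of $\zeta$ with
$|\im(s-s_j)|\leq\pi/M\leq h/2$. Then $D(s,\delta/2)\subset Q_j$. We have
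$G(s)=0$ and, by Lemma~\ref{lem:bounds},
\[|G'(s)|=\frac{|\zeta p'(\zeta)|}{|e^{\lambda_\ell(s)}|}
\geq\frac{\eps A}{2K}\geq\eps^2A.\]
So \eqref{eq:close} gives $|g_j(s)|\leq2d^2\eps^4A$ and
$|g_j'(s)|\geq\eps^2A/2$. Either $s$ is a root of $g_j$, or $g_j'(s)/g_j(s)$
is the sum of $1/(s-s')$ over the $P$ roots $s'$ of $g_j$. In both cases
some root $s'$ satisfies
\[|s-s'|\leq P\left|\frac{g_j(s)}{g_j'(s)}\right|
\leq4Pd^2\eps^2\leq\frac\eps2\leq\frac\delta2,\]
using \eqref{eq:small}. Thus $e^{s'}$ is a candidate, and
$|e^{s'}-\zeta|\leq e^{\eps/2}-1\leq\eps$.
\end{proof}

\section{Real and complex roots}
\label{sec:roots}

We now describe Step~D and prove Theorem~\ref{thm:main}.

\subsection{Selection of the approximate zeros}
\label{sec:selection}

For each candidate $z$, let $x$ be the point of $X$ nearest to $z$. We keep
$x$ if $|z-x|\leq\eps$ and reject it if $|z-x|>2\eps$. In addition, we keep
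the point $x=0$ if $|a_0|\leq K^{-5}$, and do not add it if $|a_0|>K^{-4}$.
Between the two thresholds either decision is allowed, so each test takes
$O(1)$ operations.

Lemma~\ref{lem:newton} applies to every kept point. For the added origin
this holds because $N(0)=1$. For the others, Lemmas~\ref{lem:candidates}
and~\ref{lem:bounds} give
\[|p(x)|\leq\eps N(z)+2\eps KN(x)\leq3\eps KN(x)\leq K^{-4}N(x).\]
So each kept point $x$ determines a root $\zeta_x$, unique in $D(x,\rho)$
and within $2\eta\leq(d\kappa)^{-3}$ of $x$. If $p$ and $x$ are real,
uniqueness shows that $\zeta_x$ is real.

Conversely, let $\zeta\in X$ be a root. If $|\zeta|\geq\eps$, then
Lemma~\ref{lem:candidates} provides a candidate within $\eps$ of $\zeta$,
hence a kept point $x$ within $2\eps$ of $\zeta$. If $|\zeta|<\eps$, then
$|a_0|=|p(0)-p(\zeta)|\leq K\eps\leq K^{-5}$, so $x=0$ is kept. In both
cases $\zeta=\zeta_x$, because $2\eps\leq\rho$.

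Next we round each kept point $x$ to a point $y\in\eta\mathbb Z[i]$ with
$|y-x|\leq\eta$, taking $y$ real when $X=[0,1]$. By
Lemma~\ref{lem:newton}, $y$ is an approximate zero associated to $\zeta_x$.
Consider two rounded points $y$ and $y'$. If $\zeta_x=\zeta_{x'}$, then
$|y-y'|\leq6\eta$. Otherwise $|x-\zeta_{x'}|>\rho$, and
$|y-y'|>\rho-4\eta\geq12\eta$.

Finally we sort the rounded points lexicographically, remove repetitions,
and delete every point that has a smaller one within distance $6\eta$. The
points to delete are found by merging the sorted list with each of its
$O(1)$ translates by lattice vectors of length at most $6\eta$. Exactly one
point remains for each root $\zeta_x$, and this list has all the properties
stated in Theorem~\ref{thm:main}.

\subsection{Complexity}

\emph{Step A.} In the elliptic case, the numbers $\ln w_k$ are the partial
sums of the terms $\frac12\ln\frac{d-k+1}{k}$. So all the $v_k$ and $c_k$
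are obtained in $O(d)$ operations. At a grid point $\sigma$, the
$\lambda_k(\sigma)$ form a concave sequence of rationals of $O(m)$ bits.
Three binary searches find its maximum, $k^-(\sigma)$ and $k^+(\sigma)$.
One pass over the grid then gives the blocks, for a total of $O(dm)$
operations.

\emph{Step B.} In a block, the numbers $\gamma_k(8hk)^r/r!$ for $k\leq n$
and $r<P$ take $O((n+1)P)$ operations, by successive multiplications by
$8hk/r$. For each $r$, we add those whose indices $k$ agree modulo $M$. By
\eqref{eq:taylor}, one FFT of length $M$ then gives $F_{j,r}$ for all $j$.

A working precision of $O(m)$ bits is enough. Indeed, all the numbers
involved have modulus at most $2^{O(m)}$. A product of consecutive factors
$8hk/r$ is at most $e^{8hk}\leq e^{104m}$, each sum has at most $d+1$ terms,
and each of the $\log_2M=O(m)$ layers of the FFT amplifies errors by a
bounded factor. So rounding errors grow by a factor $2^{O(m)}$ in total.

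Since $M\leq1+14/h\leq2d$, Lemma~\ref{lem:blocks}(c) gives
\begin{equation}
\label{eq:cells}
\sum M\leq2\sqrt d+28d/m.
\end{equation}
As $\log_2(4d)\leq m$, it follows that $\sum M\log_2(2M)=O(d)$. We also have
$\sum(n+1)=O(d)$. Hence Step~B takes $O(dP)=O(dm)$ operations.

\emph{Step C.} By \eqref{eq:cells} there are $O(d)$ polynomials $q_j$.
Factoring one of them by Proposition~\ref{prop:pan} and evaluating its at
most $P$ candidates costs $O(m^2\polylog m)$ bit operations.

\emph{Step D.} By \eqref{eq:cells} there are at most
$1+P\sum M=O(d+m\sqrt d)$ points. Sorting dominates the cost, and takes
\[O\big((d+m\sqrt d)\log(dm)\big)=O(dm\log m)\]
operations.

Every step thus takes $O(dm^2\polylog m)$ bit operations, whatever the
relative sizes of $d$ and $m$. This completes the proof of
Theorem~\ref{thm:main}. \qed

\section{Extensions and open questions}
\label{sec:open}

\subsection{Linear dependence on the precision}

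Step~B fills a table of $O(dm)$ numbers of $O(m)$ bits in the most direct
way. The algorithms of \cite{Mor2,IM} avoid a cost of this order by using
fast composition. Can their dependence on the precision be reached from
Equation~\eqref{eq:taylor} with a proof as short as the present one?

\subsection{Unknown condition number}

Like the algorithms of \cite{Mor1}, ours needs a valid bound $\kappa$ as
input. When all the complex roots are wanted, one can double the precision
until $d$ distinct roots are certified \cite{Mor2}. Over $X$ alone the
number of roots is not known in advance. It would be useful to have a
simple test on the polynomials $g_j$ certifying that no root in $X$ has
been missed.

\end{document}
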